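\documentclass[times,final]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}

\title{How Often Can a Finite-dimensional Feature Map Be Exact on Test Pairs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kernel function has a finite-dimensional feature map that is exact whenever one of its two inputs is a training point. We study how far this exactness can be extended to two test points. Let $\eps_D$ be the least probability with which a $D$-dimensional feature map returns a wrong kernel value on a random pair. For every continuous kernel whose random kernel matrices are invertible, we prove that $\sum_D\sqrt{\eps_D/D}=\infty$. This test is sharp: every rate that it allows is achieved by a smooth kernel. For translation-invariant kernels and data with a density, we determine $\lim_D\eps_D$, and we show that either the kernel has finite rank or $\eps_D\ge 10^{-4}/D$ for all large $D$. The order $1/D$ is optimal: for the Mat\'ern kernel of smoothness $r-\frac12$ on the line, $\eps_D=1/(\lfloor D/r\rfloor+1)$. In dimension at least two, the $\ell_1$ Laplacian kernel achieves this order up to logarithms, whereas the Euclidean Laplacian kernel has $\eps_D=1$ for every $D$.
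\end{abstract}

\end{frontmatter}

\section{Introduction}
A kernel function $k:X\times X\to\R$ has the form $k(x,z)=\langle\psi(x),\psi(z)\rangle_H$, where the Hilbert space $H$ usually has infinite dimension. An explicit feature map replaces $\psi$ by a map into $\R^D$, so that ordinary algorithms can be run on the mapped data. For a training set $T=\{x_1,\dots,x_N\}$ with invertible kernel matrix $K$, Ghiasi-Shirazi and Qaraei \cite{GQ} consider
\begin{equation}\label{eq:map}
\phi_T(z)=K^{-1/2}\,[k(x_1,z),\dots,k(x_N,z)]^\top .
\end{equation}
This is also known as the kernel PCA map \cite{Sch}, and it underlies the Nystr\"om method \cite{WS}. They show that $\langle\phi_T(x),\phi_T(z)\rangle=k(x,z)$ whenever $x$ or $z$ belongs to $T$. They then use $\phi_T$ to visualize test data. The geometry of test data, however, depends on pairs in which neither point belongs to $T$.

For a kernel of infinite rank, no finite-dimensional map is exact on all such pairs. This does not rule out a map that is exact on $99\%$ of them. Eigenvalue lower bounds do not rule it out either, since they control the size of the error and not the set on which it occurs.

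The corresponding question for a finite matrix is Valiant's rigidity problem \cite{Val}: how many entries must be changed to lower the rank to $D$? Valiant answered it for generic matrices. Pudl\'ak and Vav\v r\'in \cite{PV} answered it for the triangular all-ones matrix, where the fraction of changed entries has order $1/D$. For covariance kernels, Descary and Panaretos \cite{DP} study the recovery of a finite-rank kernel perturbed on a band around the diagonal. In our problem, the set of errors is arbitrary.

For a translation-invariant kernel $f(x-z)$, exactness on all pairs is Levi-Civita's functional equation \cite{LC}, whose solutions are the exponential polynomials. See \cite{AC} for Kronecker-type versions in several variables. We need a version that tolerates errors, with constants independent of the rank. We obtain it by majority voting, in the spirit of self-correction for functional equations \cite{BLR,Rub}, combined with an argument of Gavinsky and Lovett \cite{GL} on sparse matrices of low rank.

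In this article, we find the optimal decay of the failure probability, both for general kernels and for translation-invariant kernels. The lower bounds hold for arbitrary measurable feature maps. In both cases, the optimal order is reached by the map (\ref{eq:map}), for a suitable kernel and suitable training points. We know of no earlier determination of these rates.

Section~\ref{sec:def} defines the failure probability and examines (\ref{eq:map}) on random data. Section~\ref{sec:general} proves the sharp test for general kernels. Section~\ref{sec:ti} treats translation-invariant kernels. Section~\ref{sec:lap} treats Laplacian and Mat\'ern kernels.

\section{Exactness beyond the training data}\label{sec:def}
Throughout, $X$ is a separable metric space, $\mu$ is a Borel probability measure on $X$, and $k$ is continuous and positive semidefinite. All maps are Borel, and $|A|$ is the Lebesgue measure of a set $A$. For $\phi:X\to\R^D$, define
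\begin{equation}
\err(\phi)=\mu^2\{(x,z):\langle\phi(x),\phi(z)\rangle\ne k(x,z)\},
\qquad \eps_D=\inf_{\phi:X\to\R^D}\err(\phi).
\end{equation}
The sequence $\eps_D$ is non-increasing. It also bounds from below the failure probability of any random or trained map that is independent of the test pair.

We say that a function $G$ has \emph{rank at most $D$} if $G(x,z)=a(x)^\top b(z)$ for some $a,b:X\to\R^D$. We call $k$ \emph{nondegenerate} if the kernel matrix of any finite number of independent samples from $\mu$ is almost surely invertible. This is the condition under which (\ref{eq:map}) is defined for random training sets. It holds if $k$ is strictly positive definite and $\mu$ has no atoms. We will use the standard identity
\begin{equation}\label{eq:proj}
\langle\phi_T(x),\phi_T(z)\rangle=\langle\Pi\psi(x),\Pi\psi(z)\rangle_H ,
\end{equation}
where $\Pi$ is the orthogonal projection onto the span of $\psi(T)$.

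Among $n$ points of which $D$ are training points, $\phi_T$ is exact on at least $Dn-\binom D2$ pairs $i\le j$. For the Gaussian kernel, no map of the same dimension is exact on even one more pair, even if it is chosen after seeing the test points. The proof is the usual parameter count for generic matrices \cite{Val}, once the entries are known to be generic.

\begin{proposition}\label{prop:gauss}
Let $k(x,z)=\exp(-\|x-z\|^2/2\sigma^2)$, and let $x_1,\dots,x_n$ be independent samples from a density on $\R^d$. Almost surely, for all $D\le n$ and all $v_1,\dots,v_n\in\R^D$, at most $Dn-\binom D2$ pairs $i\le j$ satisfy $\langle v_i,v_j\rangle=k(x_i,x_j)$.
\end{proposition}

\begin{proof}
Write $k_{ij}=k(x_i,x_j)$. A nonzero rational polynomial in $(k_{ij})_{i<j}$ is a nontrivial linear combination of functions $e^{-q/2\sigma^2}$, with distinct quadratic forms $q=\sum_{i<j}m_{ij}\|x_i-x_j\|^2$. Choose $y\in\R^{nd}$ at which these forms take distinct values. Along $\sqrt t\,y$, the combination is a nonzero exponential sum in $t$. It is therefore a nonzero analytic function on $\R^{nd}$ and vanishes only on a null set. So $(k_{ij})_{i<j}$ is almost surely algebraically independent over $\mathbb Q$.

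Choose real numbers $t_1,\dots,t_n$ that are algebraically independent over $\mathbb Q(k_{ij})$. Since $k_{ii}=1$, the numbers $t_it_jk_{ij}$, $i\le j$, are algebraically independent. After an orthogonal change of coordinates, $t_iv_i$ has at most $\min(i,D)$ nonzero coordinates. The field generated by all these coordinates has transcendence degree at most $Dn-\binom D2$, and it contains $t_it_jk_{ij}$ for every exact pair.
\end{proof}

Other kernels can do better, but random training points impose a limit.

\begin{proposition}\label{prop:random}
Let $k$ be nondegenerate and nonzero on almost every pair. If $T$ consists of $N$ independent samples from $\mu$, then $\mathbb E\,\err(\phi_T)\ge2/(N+2)$.
\end{proposition}

\begin{proof}
Let $M$ be the kernel matrix of $T$ together with the two test points, and let $n=N+2$. By the Schur complement formula, $\phi_T$ fails on the test pair exactly when the corresponding entry of $M^{-1}$ is nonzero. Since $M$ has no zero entries, the graph of nonzero entries of $M^{-1}$ is connected. It thus contains at least $n-1$ of the $\binom n2$ pairs, and exchangeability gives the bound.
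\end{proof}

\section{A sharp test for general kernel functions}\label{sec:general}
The following lemma is the argument of Gavinsky and Lovett \cite{GL} (see also \cite[Claim 4.1]{Lov}), written for measures. We give the set $B$ by a formula so that it depends measurably on parameters.

\begin{lemma}\label{lem:zero}
Let $\Delta$ have rank at most $r$, where $r\ge1$, and let $\mu^2\{\Delta\ne0\}\le\eta$, where $\eta>0$. Put $\tau=\sqrt{\eta/r}$ and
\[
R=\{x:\mu\{z:\Delta(x,z)\ne0\}\le\tau\},\qquad
B=\{z\in R:\Delta(x,z)=0\text{ for $\mu$-a.e. }x\in R\}.
\]
Then $\Delta=0$ almost everywhere on $B\times B$, and $\mu(X\setminus B)\le2\sqrt{\eta r}$.
\end{lemma}

\begin{proof}
The first claim follows from Fubini's theorem. Markov's inequality gives $\mu(X\setminus R)\le\eta/\tau$. The functions $\Delta(x,\cdot)$, $x\in R$, are spanned by at most $r$ of them, so they all vanish outside one set of measure at most $r\tau$. Hence $\mu(X\setminus B)\le\eta/\tau+r\tau$.
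\end{proof}

\begin{theorem}\label{thm:test}
\textup{(a)} Every nondegenerate kernel satisfies $\sum_{D\ge1}\sqrt{\eps_D/D}=\infty$.

\textup{(b)} Let $(\eta_N)$ be positive and non-increasing, with $\sum_N\sqrt{\eta_N/N}=\infty$. Let $\mu$ be uniform on $[0,1]$. There are a strictly positive definite $C^\infty$ kernel on $[0,1]$ and points $x_1,x_2,\dots$ such that
\[
\err(\phi_{\{x_1,\dots,x_N\}})\le\eta_N\qquad\text{for every }N\ge1.
\]
\end{theorem}

For example, the rate $1/(D\log^2D)$ is possible, while $1/(D\log^{2+\delta}D)$ is impossible for every $\delta>0$.

\begin{proof}
(a) Suppose that the series converges, and put $\gamma_j=\eps_{2^j}+4^{-j}$. Cauchy condensation gives $\sum_j\sqrt{2^j\gamma_j}<\infty$. Choose $G_j$ of rank at most $2^j$ with $\mu^2\{G_j\ne k\}\le\gamma_j$. The difference $G_{j+1}-G_j$ has rank at most $3\cdot2^j$ and is nonzero with probability at most $2\gamma_j$. By Lemma~\ref{lem:zero}, it vanishes almost everywhere on a set $B_j\times B_j$, where $\sum_j\mu(X\setminus B_j)<\infty$.

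Fix $J$ such that $B=\bigcap_{j\ge J}B_j$ has positive measure. Almost everywhere on $B\times B$, we have $G_j=G_J$ for all $j\ge J$. Since $\gamma_j\to0$, also $k=G_J$ almost everywhere there. For $n=2^J+1$, it follows that $\det[k(x_i,z_l)]_{i,l\le n}$ vanishes almost everywhere on $B^{2n}$. By continuity, it vanishes on all of $Y^{2n}$, where $Y$ is the support of $\mu|_B$. As $\mu(Y)>0$, taking $z_i=x_i$ contradicts nondegeneracy.

(b) We may assume $\eta_N\to0$, since otherwise we can use $\min(\eta_N,1/N)$. We first find lengths $\ell_j>0$ with
\begin{equation}\label{eq:len}
\sum_j\ell_j=\infty,\qquad \sum_{j>N}\ell_j^2\le\eta_N\quad\text{for all }N.
\end{equation}
For $m\ge1$, put $b_m=\eta_{2^m}-\eta_{2^{m+1}}$, and let $\ell_j^2=b_m/2^{m-1}$ for $2^{m-1}\le j<2^m$. Then $\sum_{j>N}\ell_j^2\le\sum_{m:2^m>N}b_m\le\eta_N$. Moreover,
\[
\infty=\sum_{n\ge1}\sqrt{2^n\eta_{2^n}}\le\sum_{n\ge1}2^{n/2}\sum_{m\ge n}\sqrt{b_m}
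\le4\sum_m\sqrt{2^mb_m}=4\sqrt2\sum_j\ell_j .
\]
Deleting the zero lengths and renumbering preserves (\ref{eq:len}).

Lay closed intervals of lengths $\ell_j/2$ end to end from $0$, restarting at $0$ whenever $1$ is reached or passed. Let $I_j$ be the concentric open interval of length $\ell_j$. Every point of $[0,1]$ lies in infinitely many $I_j$, and $\ell_j\to0$. Choose distinct points $x_j\in I_j\cap[0,1]$ and smooth functions $g_j$ with
\[
\{g_j\ne0\}=I_j\setminus\{x_1,\dots,x_{j-1}\},\qquad \|g_j\|_{C^j}\le2^{-j}.
\]
Put $\psi=(g_1,g_2,\dots)$, so that $k(x,z)=\sum_jg_j(x)g_j(z)$ is smooth.

The last nonzero coordinate of $\psi(x_i)$ is the $i$-th. Thus $\psi(x_1),\dots,\psi(x_N)$ form a basis of the space of the first $N$ coordinates. By (\ref{eq:proj}), the error of the map is $\sum_{j>N}g_j(x)g_j(z)$. It vanishes outside $\bigcup_{j>N}I_j\times I_j$, a set of measure at most $\eta_N$.

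Finally, suppose that $\sum_{y\in F}c_y\psi(y)=0$ for a finite set $F$. If $y\in F$ is not one of the $x_i$, some $I_j$ contains $y$ and no other point of $F$. The $j$-th coordinate then gives $c_y=0$. The remaining coefficients vanish because the $\psi(x_i)$ are independent. So $k$ is strictly positive definite.
\end{proof}

\section{Translation-invariant kernel functions}\label{sec:ti}
In this section, $k(x,z)=f(x-z)$ on $\R^d$, and $\mu$ has a density $\rho$. An \emph{exponential polynomial} is a real-valued finite sum $\sum_ju_j(t)e^{\lambda_j^\top t}$, with polynomials $u_j$ and $\lambda_j\in\mathbb C^d$. If $p$ is an exponential polynomial, then $p(x-z)$ has finite rank. Two exponential polynomials that agree on a set of positive measure are identical, since they are analytic.

\subsection{Correcting the errors of a feature map}

\begin{lemma}\label{lem:correct}
There are $\delta,C>0$, depending only on $\mu$, with the following property. Let $f$ be any Borel function, let $G$ have rank at most $D$, where $D\ge1$, and suppose that
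\[
\eps:=\mu^2\{(x,z):G(x,z)\ne f(x-z)\}\le10^{-4}/D .
\]
Then some exponential polynomial $p$ satisfies $|\{t:\|t\|<\delta,\ f(t)\ne p(t)\}|\le C\eps$.
\end{lemma}

\begin{proof}
We first make three choices that depend only on $\mu$. Let $U$ be a ball centered at $0$ such that $\|\rho-\rho(\cdot+s)\|_{L^1}\le0.005$ for $s\in U$. Let $\rho_0>0$ satisfy $\mu\{\rho<\rho_0\}\le0.01$. Let $h>0$ be so small that
\[
|U\cup(U+u)|<\tfrac65|U|\quad\text{for }\|u\|\le h\sqrt d,
\qquad \|\rho-\rho_h\|_{L^1}\le0.01,
\]
where $\rho_h$ is obtained by averaging $\rho$ over the cubes of a grid of side $h$.

\emph{Step 1: comparing $G$ with its translates.}
For $s\in U$, let $\Omega_s=\{x:\rho(x)\le2\rho(x+s)\}$. Outside $\Omega_s$ we have $\rho\le2(\rho-\rho(\cdot+s))$, so $\mu(\Omega_s)\ge0.99$. The function
\[
\Delta_s(x,z)=1_{\Omega_s}(x)\,1_{\Omega_s}(z)\,\bigl(G(x,z)-G(x+s,z+s)\bigr)
\]
has rank at most $2D$. It can be nonzero only if $G$ is wrong at $(x,z)$ or at $(x+s,z+s)$. By the definition of $\Omega_s$, its probability of being nonzero is at most $\eps+4\eps$.

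Apply Lemma~\ref{lem:zero} with $r=2D$ and $\eta=5\cdot10^{-4}/D$, and intersect the resulting set with $\Omega_s$. This gives a set $B_s$ with
\[
\mu(B_s)\ge0.99-2\sqrt{10^{-3}}\ge0.92,
\]
such that $G(x+s,z+s)=G(x,z)$ for $\mu^2$-almost every $(x,z)\in B_s\times B_s$. By the formula in Lemma~\ref{lem:zero}, the set $\{(s,x):x\in B_s\}$ is Borel.

Let $A_0$ consist of the points $x$ with $\rho(x)\ge\rho_0$ and $|\{s\in U:x\notin B_s\}|\le|U|/5$. Markov's inequality gives $\mu(A_0)\ge1-0.01-0.4=0.59$. Summing over the grid cubes $Q$, we obtain
\[
\sum_Q\mu(Q)\frac{|A_0\cap Q|}{|Q|}=\int_{A_0}\rho_h\ge0.58 .
\]
So there is a cube $Q$ for which $A=A_0\cap Q$ satisfies $|A|\ge0.58|Q|$. On $A$, Lebesgue measure and $\mu$ have the same null sets.

\emph{Step 2: majority voting.}
Call $(x,z)\in A\times A$ \emph{stable} if $G(x+s,z+s)=G(x,z)$ for a set of $s\in U$ of measure at least $\frac35|U|$. By Step 1 and Fubini's theorem, almost every pair in $A\times A$ is stable.

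Suppose that $(x,z)$ and $(x+u,z+u)$ are both stable, so that $\|u\|\le h\sqrt d$. The function $s\mapsto G(x+s,z+s)$ equals $G(x,z)$ on at least three fifths of $U$. It equals $G(x+u,z+u)$ on at least three fifths of $U+u$. By the choice of $h$, these two sets intersect. Hence the value of $G$ at a stable pair depends only on $x-z$. Thus $G(x,z)=g(x-z)$ almost everywhere on $A\times A$. We can take $g$ to be Borel, by averaging $\arctan G$ over the pairs in $A\times A$ with a given difference.

\emph{Step 3: identifying $g$.}
Choose $\delta$, depending only on $h$ and $d$, such that $|Q\cup(Q+t)|\le1.06|Q|$ for $\|t\|<\delta$. For these $t$, we have $|A\cap(A+t)|\ge0.1h^d$. By Lemma~\ref{lem:lc} in the appendix, $g$ equals an exponential polynomial $p$ almost everywhere on the ball $\|t\|<\delta$. Therefore
\[
\eps\ge\rho_0^2\int_{\|t\|<\delta,\ f(t)\ne p(t)}|A\cap(A+t)|\,dt ,
\]
and the lemma holds with $C=10\rho_0^{-2}h^{-d}$.
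\end{proof}

\subsection{A gap between finite and infinite rank}
Translation invariance rules out the logarithmic gain of Theorem~\ref{thm:test}(b), even along a subsequence of dimensions.

\begin{theorem}\label{thm:gap}
Either $k$ has finite rank, so that $\eps_D=0$ for all large $D$, or
\[
\eps_D\ge\frac{10^{-4}}{D}\qquad\text{for all large }D .
\]
\end{theorem}

\begin{proof}
Suppose that $\eps_D<10^{-4}/D$ for infinitely many $D$. For each such $D$, Lemma~\ref{lem:correct} gives an exponential polynomial $p_D$ that equals $f$ on a fixed ball about $0$, outside a set of measure $O(1/D)$. For large indices, any two of these agree on a set of positive measure. They are therefore all equal to one $p$. Then $f=p$ almost everywhere on the ball, and hence on all of it by continuity.

A continuous positive definite function on $\R$ that is analytic near $0$ is analytic on all of $\R$ \cite[Theorem 7.1.1]{Luk}. Applying this on every line through the origin gives $f=p$ on $\R^d$. So $k$ has finite rank.
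\end{proof}

\subsection{The limiting failure probability}
Let $S$ be the union of those sets $\{t:f(t)=p(t)\}$, with $p$ an exponential polynomial, that have positive measure. Distinct $p$ give sets with null intersection, so this is a countable union.

\begin{theorem}\label{thm:limit}
$\displaystyle\lim_{D\to\infty}\eps_D=\mu^2\{(x,z):x-z\notin S\}$.
\end{theorem}

\begin{proof}
For the lower bound, let $G$ have finite rank, and let $E=\{(x,z):G(x,z)=f(x-z)\}$. Let $(x_0,z_0)$ be a Lebesgue density point of $E$, and put $t_0=x_0-z_0$. Consider the functions $G(x_0+hx,z_0+hz)$ and $f(t_0+ht)$, with the uniform measure on $[-1,1]^d$. As $h\to0$, the rank stays bounded and the failure probability tends to $0$. By Lemma~\ref{lem:correct}, $f$ agrees with an exponential polynomial on a fraction $1-o(1)$ of the ball of radius $\delta h$ about $t_0$. So $t_0$ is a density point of $S$. The density points of $S$ outside $S$ form a null set. Hence $x-z\in S$ for almost every $(x,z)\in E$.

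For the upper bound, divide $[-n,n)^d$ into cubes $Q_i$ of side $1/n$. For each block $Q_i\times Q_j$, at most one exponential polynomial $p$ satisfies $f(x-z)=p(x-z)$ on more than half of its volume. Call it $p_{ij}$, and put $p_{ij}=0$ if there is none. Since $f$ is even, $p_{ji}(t)=p_{ij}(-t)$. For $i<j$, write $p_{ij}(x-z)=a_{ij}(x)^\top b_{ij}(z)$, and define
\[
\phi_n(x)=\bigl(1_{Q_i}(x)\,a_{ij}(x)+1_{Q_j}(x)\,b_{ij}(x)\bigr)_{i<j}.
\]
Then $\langle\phi_n(x),\phi_n(z)\rangle=p_{ij}(x-z)$ on $Q_i\times Q_j$ whenever $i\ne j$. Almost every pair with $x-z\in S$ has $x\ne z$ and belongs to one of the sets $\{f(x-z)=p(x-z)\}$ as a density point. On such a pair, $\phi_n$ is exact for all large $n$. Dominated convergence completes the proof.
\end{proof}

The theorem needs no smoothness of $f$ beyond continuity. As a special case, suppose that $k$ has infinite rank and that $f$ is analytic on a connected open set of full measure. Then $S$ is empty, and $\eps_D=1$ for every $D$. This covers the Gaussian and rational quadratic kernels for $d\ge1$. It also covers the Euclidean Laplacian kernel and all Mat\'ern kernels for $d\ge2$, since $\R^d\setminus\{0\}$ is then connected.

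\section{Laplacian and Mat\'ern kernel functions}\label{sec:lap}

\subsection{The exact failure probability on the line}
Let $p(t)=\sum_ju_j(t)e^{\lambda_jt}$ be an exponential polynomial on $\R$, with distinct $\lambda_j$ and nonzero $u_j$. Its \emph{order} is $r=\sum_j(1+\deg u_j)$. Its translates span a space of dimension $r$. Consequently, $p(x-z)=a(x)^\top b(z)$, where each of $a$ and $b$ has $r$ linearly independent analytic coordinates.

\begin{theorem}\label{thm:line}
Let $k(x,z)=p(|x-z|)$ be a kernel on $\R$, where $p$ has order $r\ge1$ and all $\lambda_j$ have negative real part. For every $\mu$ without atoms and every $D$,
\[
\eps_D=\frac1{\lfloor D/r\rfloor+1}.
\]
For the Laplacian kernel $e^{-|x-z|/\sigma}$, the value $1/(D+1)$ is attained by $\phi_T$ when $T$ divides the line into $D+1$ intervals of equal probability.
\end{theorem}

The Mat\'ern kernel of smoothness $r-\frac12$ has this form, with order $r$. The upper bound uses the familiar Markov structure of such kernels \cite{HS}. The main point is that no other feature map does better.

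\begin{proof}
Put $n=\lfloor D/r\rfloor$.

\emph{Lower bound.}
Suppose that $\err(\phi)<1/(n+1)$, and put $m=n+2$. Then, with positive probability, $\phi$ is exact on all $\binom m2$ pairs among $m$ independent points. Indeed, otherwise the graph of exact pairs on $M$ independent points would almost surely have no $m$-clique. Tur\'an's theorem would bound its number of edges by $(1-\frac1{n+1})M^2/2$. Taking expectations and letting $M\to\infty$ would give $\err(\phi)\ge1/(n+1)$.

Since $\mu$ has no atoms, there are disjoint intervals $J_1<\dots<J_m$ such that the set $E$ of these cliques in $J_1\times\dots\times J_m$ has positive measure. Draw $m$ independent groups $Y_1,\dots,Y_m$, each of $2r$ independent points. Jensen's inequality, applied one coordinate at a time, shows that $Y_1\times\dots\times Y_m\subseteq E$ with probability at least $\mu^m(E)^{(2r)^m}>0$.

The function $q(t)=p(t)-p(-t)$ has order $2r$, since its two terms have no exponent in common. A nonzero analytic function on $\R$ has only countably many zeros. Using the factorization of $q(x-z)$ and adding one point at a time, we see that each matrix $[q(x-z)]_{x,z\in Y_i}$ is almost surely invertible. Fix groups with both properties, and consider
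\[
W=\bigl[\langle\phi(x),\phi(z)\rangle-p(x-z)\bigr]_{x,z\in Y_1\cup\dots\cup Y_m}.
\]
This matrix has rank at most $D+r$. Its entries vanish when $x\in Y_i$, $z\in Y_j$ and $i>j$, so it is block triangular. Since the inner product is symmetric, its diagonal blocks satisfy
\[
W_i^\top-W_i=[q(x-z)]_{x,z\in Y_i}.
\]
Thus $\rank W_i\ge r$ for every $i$, and $(n+2)r\le\rank W\le D+r$. This contradicts the definition of $n$.

\emph{Upper bound.}
Take points $c_1<\dots<c_n$. Let $H_j$ be the closed span of $\{\psi(x):x\le c_j\}$, with $H_0=\{0\}$, and let $P_j$ project onto $H_j\ominus H_{j-1}$. For $z>c_j$, the projection of $\psi(z)$ onto $H_j$ is determined linearly by the function $x\mapsto p(z-x)$ on $x\le c_j$. Hence
\[
V_j=\operatorname{span}\{P_j\psi(z):z>c_j\}
\]
has dimension at most $r$. Let $\phi(x)$ be the projection of $\psi(x)$ onto $V_1\oplus\dots\oplus V_n$, a space of dimension at most $D$.

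Suppose that $x\le c_i<z$. For $j>i$, the vector $\psi(x)$ is orthogonal to $V_j$. For $j\le i$, the projection of $\psi(z)$ onto $V_j$ is $P_j\psi(z)$. Therefore
\[
\langle\phi(x),\phi(z)\rangle=\sum_{j\le i}\langle\psi(x),P_j\psi(z)\rangle=k(x,z).
\]
If the $n+1$ intervals have equal probability, this gives $\err(\phi)\le1/(n+1)$.

For the Laplacian kernel and $z>c_j$, the projection of $\psi(z)$ onto $H_j$ is $e^{-(z-c_j)/\sigma}\psi(c_j)$. So $\bigoplus_jV_j$ is the span of the $\psi(c_j)$. By (\ref{eq:proj}), $\phi$ has the same inner products as $\phi_T$ with $T=\{c_1,\dots,c_n\}$.
\end{proof}

The proof shows that, for the Laplacian kernel and any $T$,
\begin{equation}\label{eq:markov}
\phi_T\text{ is exact on }(x,z)\text{ whenever }T\cap[\min(x,z),\max(x,z)]\ne\emptyset .
\end{equation}
Two given points among $N+2$ independent ones are adjacent with probability $2/(N+2)$. Hence this kernel also attains equality in Proposition~\ref{prop:random}.

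\subsection{Higher dimensions}
The kernel $e^{-|x_1-z_1|}$, which uses only the first coordinate, shows that the order in Theorem~\ref{thm:gap} is optimal for every $d$. The strictly positive definite $\ell_1$ Laplacian kernel comes within logarithms of it. We use the hierarchical expansion that Ding, Tuo and Shahrampour \cite{DTS} employ for sparse-grid features, with the grid adapted to $\mu$.

\begin{theorem}\label{thm:l1}
Let $k(x,z)=e^{-\|x-z\|_1/\sigma}$ on $\R^d$, and suppose that the one-dimensional marginals of $\mu$ have no atoms. For every $D\ge2$, some set $T$ of at most $D$ points satisfies
\[
\err(\phi_T)\le\frac{2(1+\log_2D)^{2d}}{D}.
\]
\end{theorem}

\begin{proof}
First consider one coordinate. The interval of level $0$ is $\R$. Split each interval $I$ at a conditional median $c_I$ into two open intervals of the next level. Let $\xi_I$ be the normalized component of $\psi(c_I)$ orthogonal to the images of the finite endpoints of $I$, and put $g_I=\langle\xi_I,\psi(\cdot)\rangle$. By (\ref{eq:proj}) and (\ref{eq:markov}), $g_I$ vanishes outside $I$. Hence the $\xi_I$ are orthonormal, and those up to any level span the same space as the corresponding $\psi(c_I)$. Almost every pair is separated by some $c_I$. For such a pair, (\ref{eq:markov}) gives
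\[
e^{-|x-z|/\sigma}=\sum_{I\ni x,z}g_I(x)g_I(z).
\]

Now take tensor products. Each box $R=I_1\times\dots\times I_d$ has a point $c_R$, a unit vector $\xi_R$ and a function $g_R$ vanishing outside $R$. Almost everywhere, $k(x,z)=\sum_{R\ni x,z}g_R(x)g_R(z)$.

Call $R$ \emph{heavy} if $\mu(R)>2^{-L}$, and \emph{light} otherwise. Let $T=\{c_R:R\text{ heavy}\}$. Each $\xi_R$ lies in the span of the $\psi(c_{R'})$ with $R'\supseteq R$, and every box containing a heavy box is heavy. So the heavy $\xi_R$ form an orthonormal basis of the span of $\psi(T)$. By (\ref{eq:proj}), almost every failure of $\phi_T$ occurs when $x$ and $z$ share a light box.

Boxes with the same vector of levels are disjoint, and every level of a heavy box is below $L$. Thus $T$ has at most $L^d2^L$ points. Every light box is contained in a light box whose levels are at most $L$. For each vector of levels, the sum of $\mu(R)^2$ over the light boxes is at most $2^{-L}$. Hence $\err(\phi_T)\le(L+1)^d2^{-L}$. Take the largest integer $L\ge1$ with $L^d2^L\le D$. Then $L\le\log_2D$ and $2^{-L}<2(L+1)^d/D$, which gives the bound.
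\end{proof}

\section{Conclusions}
We have studied how far the exactness of the map (\ref{eq:map}) can be extended to pairs of test points. The findings are as follows.
\begin{enumerate}
\item For nondegenerate kernels, the condition $\sum_D\sqrt{\eps_D/D}=\infty$ is the exact limit on how fast the failure probability can decay.
\item For translation-invariant kernels of infinite rank and data with a density, the best order is $1/D$. Up to null sets, a map can be exact only where the kernel coincides with an exponential polynomial.
\item The map (\ref{eq:map}) is exactly optimal for the Gaussian kernel on a random sample. With quantile training points, it is also exactly optimal for the Laplacian kernel on the line.
\end{enumerate}
Two quantities remain undetermined. The best constant in Theorem~\ref{thm:gap} lies between $10^{-4}$ and $1$, and we do not know the best power of the logarithm in Theorem~\ref{thm:l1} for $d\ge2$.

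\appendix
\section{Levi-Civita's equation on a measurable product set}
The classical solution of Levi-Civita's equation represents translations by matrices. We adapt it to a set that need not have interior points.

\begin{lemma}\label{lem:lc}
Let $A\subset\R^d$ be a bounded Borel set with $|A|>0$. Suppose that $g(x-z)=a(x)^\top b(z)$ almost everywhere on $A\times A$, where $a,b:A\to\R^r$. Let $W$ be a connected open set such that $|A\cap(A+t)|>0$ for all $t\in W$. Then $g$ equals an exponential polynomial almost everywhere on $W$.
\end{lemma}

\begin{proof}
Take $r$ minimal. If $r=0$, then $g=0$ almost everywhere on $W$. Otherwise, the coordinates of $a$ are linearly independent modulo null sets, and so are those of $b$. Thus the values of $a$ at $r$ independent uniform points of $A$ form a basis with positive probability, and likewise for $b$. Let $\theta$ be the smaller of these two probabilities. Call $A'\subseteq A$ \emph{large} if $|A\setminus A'|<\theta|A|/r$. By a union bound, both $a(A')$ and $b(A')$ span $\R^r$ when $A'$ is large. Removing a null set preserves largeness.

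Put $A_s=A\cap(A-s)$. For all sufficiently small $s$ and $s'$, the sets $A_s$, $A_s+s$ and $A_s\cap A_{s+s'}$ are large. For every $s$,
\[
a(x+s)^\top b(z+s)=a(x)^\top b(z)\quad\text{almost everywhere on }A_s\times A_s .
\]
For small $s$, choose $z_1,\dots,z_r\in A_s$ for which this holds for almost every $x\in A_s$, and for which the $b(z_i+s)$ form a basis. Solving the resulting linear system gives a matrix $M(s)$ with
\begin{equation}\label{eq:M}
a(x+s)=M(s)\,a(x)\quad\text{for almost every }x\in A_s .
\end{equation}
Evaluating on $A_s\cap A_{s+s'}$ gives $M(s+s')=M(s')M(s)$. In particular, these matrices commute.

Extend $a$ by zero outside $A$. Translation is continuous in measure. So every sequence $s_n\to0$ has a subsequence along which $a(x+s_n)\to a(x)$ and $1_A(x+s_n)\to1$ for almost every $x\in A$. Evaluate (\ref{eq:M}) at $r$ such points that avoid the countably many exceptional null sets and at which the values of $a$ form a basis. This gives $M(s_n)\to I$ along the subsequence. Hence $M(s)\to I$ as $s\to0$.

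Near $0$, the function $\log M(s)$ is therefore defined, additive and continuous. So $M(s)=e^{\Lambda(s)}$ there, for a linear map $\Lambda$ with commuting values. By (\ref{eq:M}) and Fubini's theorem, $e^{-\Lambda(x)}a(x)$ is almost everywhere constant on every subset of $A$ of sufficiently small diameter. The same argument applies to $b$. We can thus partition $A$, up to a null set, into finitely many sets $A_i$ of positive measure, on each of which the coordinates of $a$ and $b$ are exponential polynomials.

Almost everywhere on $A_i\times A_j$, we have $g(x-z)=F_{ij}(x,z)$ for an exponential polynomial $F_{ij}$ on $\R^{2d}$. For small $s$, the identity $F_{ij}(x+s,z+s)=F_{ij}(x,z)$ holds on a set of positive measure, and hence everywhere. So $F_{ij}(x,z)=p_{ij}(x-z)$, where $p_{ij}(t)=F_{ij}(t,0)$. It follows that $g=p_{ij}$ almost everywhere on
\[
W_{ij}=\{t:|A_i\cap(A_j+t)|>0\}.
\]
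These sets are open and cover $W$. If two of them intersect, their exponential polynomials are identical. Since $W$ is connected, a single exponential polynomial equals $g$ almost everywhere on $W$.
\end{proof}

\end{document}
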